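# Near-optimal Kullback–Leibler nonnegative tensor factorization in polynomial time: fixed rank, arbitrary order and arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence is usually computed by multiplicative updates, whose general guarantees concern stationary points. In this paper we approximate the global optimum. Fix a number of components $K$ and an accuracy $\varepsilon>0$. We give a randomized algorithm that, for an arbitrary probability tensor, returns a $K$-component factorization with divergence at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}$ is the global minimum. The algorithm only needs samples from the tensor. Its running time is polynomial in the sum of the side lengths, with an exponent that depends on $K$ and $\varepsilon$ but not on the order. The data need not follow the model, and no separation, identifiability or positivity is assumed. In probabilistic terms, this is an approximation scheme for maximum likelihood in misspecified latent class models. We also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $1+\varepsilon$ cannot be replaced by $1$ and the running time cannot be polynomial in $1/\varepsilon$, already for $K=2$.

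**Keywords** Nonnegative Tensor Factorization · Kullback–Leibler divergence · Latent class models · Approximation schemes · Agnostic learning

## 1 Introduction

Nonnegative Matrix Factorization (NMF) with the KL divergence (Lee and Seung 2000) and Probabilistic Latent Semantic Analysis (PLSA) (Hofmann 1999) describe a table of frequencies by a few hidden classes. NTF does the same for tables with more than two indices (Shashua and Hazan 2005). After normalization, the task is to approximate a probability tensor $\mathcal P$ of size $I_1\times\dots\times I_n$ by a mixture $\mathcal O$ of $K$ product distributions, so that $D(\mathcal P\|\mathcal O)$ is as small as possible.

Finesso and Spreij (2006) treated the matrix problem as an alternating minimization in the sense of Csiszár and Tusnády (1984). Zafeiriou and Petrou (2011) carried this construction to tensors of arbitrary order, derived its Pythagorean rules and studied the stationarity of its limit points. Related algorithms were analyzed by Chi and Kolda (2012), and recently by Hood and Schein (2026) and Leplat (2026). These results do not compare the computed factorization with the best one.

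Global guarantees are known in special situations. For $K=1$ the optimum is the product of the marginals (see Huang and Sidiropoulos 2017). Exact NMF is solvable in polynomial time for fixed $K$ (Arora et al. 2012). Hard clustering with the KL divergence has an approximation scheme when all coordinates are bounded away from zero (Ackermann et al. 2010).

The closest earlier work is on learning mixtures of product distributions. Feldman et al. (2008) gave a polynomial-time algorithm for fixed $K$ and fixed alphabets when $\mathcal P$ is itself such a mixture. Jain and Oh (2014) and Chen and Moitra (2019) also work under this generative assumption. Diakonikolas et al. (2016) allow a small corruption in total variation for a mixture of two balanced binary product distributions. Ashtiani et al. (2018) allow arbitrary data, with a total variation guarantee and exponential running time. For tree models without hidden variables, the algorithm of Chow and Liu (1968) finds the best KL approximation of *every* distribution. We know of no comparable published guarantee for latent class models, even with two classes.

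In this paper we prove an approximate guarantee of this kind. The Pythagorean rule reduces the problem to finding the marginals of the optimal hidden classes. We intersect these classes with those of a current factorization. Each intersection is a part of a distribution whose divergence from a known product distribution is controlled. This allows us to list, in polynomial time, approximations to its marginals whose error is a small fraction of the current divergence. Repetition then drives the divergence towards the optimum. The contributions are the following.

- For fixed $K$ and $\varepsilon$, we compute with high probability a $K$-component factorization of divergence at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$, in time polynomial in $I_1+\dots+I_n$. The tensor itself may have exponentially many nonzero entries.
- We obtain the corresponding guarantee for KL-NMF and for the symmetric and asymmetric latent variable models of any order.
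- We show that the relative error term cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that the additive term cannot be removed when only samples are available.

The exponent of the running time is very large. The result concerns the complexity of NTF, and we do not propose the algorithm for practical use.

Several tools come from elsewhere. Lists of candidate means were studied by Charikar et al. (2017). Reweighting a sample until its moments are bounded is due to Diakonikolas et al. (2016, 2018) and, with sum-of-squares certificates, to Hopkins and Li (2018) and Kothari et al. (2018). Diakonikolas et al. (2025) derived such certificates from tail bounds. Reducing a low-degree polynomial to a few linear statistics is an idea used by Diakonikolas et al. (2021) and Bakshi et al. (2025). Our dynamic program uses rounding as in Ibarra and Kim (1975).

Section 2 fixes the notation and recalls the lifted problem. Section 3 states the main results. Sections 4 and 5 present the two search procedures, and Sect. 6 combines them. Section 7 concludes. The longer proofs are collected in the Appendices.

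## 2 NTF with KL divergence and its lifted form

### 2.1 Tensors, profiles and models

Let $\Omega=\prod_{j=1}^n\{1,\dots,I_j\}$ with $I_j\ge2$, and let $d=\sum_j I_j$. The coordinates of $\mathbb R^d$ are indexed by *symbols* $\sigma=(j,s)$ and are grouped into $n$ *blocks*, one for each mode. For $y\in\Omega$, the vector $\chi(y)\in\{0,1\}^d$ has its ones at the symbols $(j,y_j)$. Products, quotients and inequalities of vectors are entrywise.

A *profile* is a vector $q\in\mathbb R^d$ whose blocks are probability vectors. It defines the rank-one tensor $\mathcal R_q(y)=\prod_jq_{j,y_j}$. A *model* consists of a probability vector $(w_1,\dots,w_K)$ and profiles $q_1,\dots,q_K$. Its tensor is $\mathcal O=\sum_lw_l\mathcal R_{q_l}$, and its *posterior* consists of the functions $w_l\mathcal R_{q_l}/\mathcal O$. We write $\mathbb E$ for expectation under the data tensor $\mathcal P$, and $\mathbb E_q$ for expectation under $\mathcal R_q$.

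For nonnegative arrays, put $D(a\|b)=\sum(a\log(a/b)-a+b)$. The NTF problem is

$$\mathrm{OPT}=\min_{\mathcal O}D(\mathcal P\|\mathcal O).\tag{1}$$

The minimum over models is attained, by compactness and lower semicontinuity. The uniform model shows that $\mathrm{OPT}\le\log|\Omega|\le d$. Since $\mathbb E\log_+(\mathcal O/\mathcal P)\le1$, every model satisfies

$$\mathbb E\log_+(\mathcal P/\mathcal O)\le D(\mathcal P\|\mathcal O)+1.\tag{2}$$

### 2.2 The Pythagorean rule

The next statement is a consequence of Lemma 2.2 of Zafeiriou and Petrou (2011). Terms of weight zero are omitted.

**Lemma 2.1** *Let $h_1,\dots,h_K$ be the posterior of an optimal model. Put $w_l=\mathbb Eh_l$ and $z_l=\mathbb E[h_l\chi]/w_l$. Every model $\mathcal O'$ with weights $w'$ and profiles $q'_l$ satisfies*

$$D(\mathcal P\|\mathcal O')\le\mathrm{OPT}+D(w\|w')+\sum_lw_lD(z_l\|q_l').\tag{3}$$

Indeed, consider the lifted tensors $\mathcal V(y,l)=\mathcal P(y)h_l(y)$, $\mathcal Q(y,l)=w_l\mathcal R_{z_l}(y)$ and $\mathcal Q'(y,l)=w_l'\mathcal R_{q'_l}(y)$. Expanding the logarithm gives

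$$D(\mathcal V\|\mathcal Q')=D(\mathcal V\|\mathcal Q)+D(w\|w')+\sum_lw_lD(z_l\|q_l').$$

The left side is at least $D(\mathcal P\|\mathcal O')$. For the optimal model it equals $\mathrm{OPT}$, so $D(\mathcal V\|\mathcal Q)\le\mathrm{OPT}$.

### 2.3 A symmetric substitute for the divergence

We shall need to add errors from different sources. For $u>0$, define

$$\Phi_u(v)=\sum_\sigma|v_\sigma|\log\Big(1+\frac{|v_\sigma|}{u_\sigma}\Big),\qquad
\mathcal F_u(A)=\Big\{f:\sum_\sigma u_\sigma|f_\sigma|(e^{|f_\sigma|}-1)\le A\Big\}.$$

**Lemma 2.2** *The following properties hold.*

1. *$\Phi_u(v)$ is nonincreasing in $u$ and is at most $\sum v_\sigma^2/u_\sigma$. For $0<t\le1$, $\Phi_{tu}(tv)=t\Phi_u(v)$ and $\Phi_{tu}(v)\le\Phi_u(v)/t$.*
2. *$\Phi_u(v_1+\dots+v_r)\le r\sum_i\Phi_u(v_i)$.*
3. *$\frac12\Phi_u(z-u)\le D(z\|u)\le2\Phi_u(z-u)$ for $z\ge0$.*
4. *Suppose that $A>0$ and $\langle f,v\rangle\le tA$ for all $f\in\mathcal F_u(A)$. Then $\Phi_u(v)\le tA$ if $t<1$, and $\Phi_u(v)\le2t^2A$ if $t\ge1$.*

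Appendix 8 contains the proof.

### 2.4 Computational conventions

The word *polynomial* means bounded by a power of $d$ whose exponent depends only on the fixed parameters. A profile or model is *smooth* if its entries and weights are at least an inverse polynomial. An event holds *with high probability* if its failure probability can be made smaller than $2^{-d^c}$, for any fixed $c$, with polynomially many samples.

We use the following consequence of Hoeffding's inequality and a union bound over a grid.

**(U)** Suppose that a family of polynomially bounded functions is indexed by polynomially many, polynomially bounded real parameters. Suppose that it is $\frac12$-Hölder in these parameters, with a polynomial constant. Then, with high probability, all its empirical means are within any prescribed inverse polynomial of their expectations.

Running time counts samples and arithmetic operations. Elementary functions, singular value decompositions and convex programs are computed to inverse polynomial accuracy (Grötschel et al. 1988). Our feasibility problems and estimates have slack, and we suppress these rounding errors. A branch of an algorithm is abandoned if it meets an infeasible program or exceeds its stated number of rounds. Thus every procedure halts in polynomial time even when its hypotheses fail.

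## 3 Global approximation of the NTF problem

**Theorem 3.1** *For every $K\ge1$ and $0<\varepsilon<1$, there are a constant $c(K,\varepsilon)$ and a randomized algorithm with the following property. Given independent samples from any probability tensor $\mathcal P$, of any order and size, the algorithm runs in time $d^{c(K,\varepsilon)}$. With probability at least $1-2^{-d}$, it returns a model with $K$ components such that*

$$D(\mathcal P\|\mathcal O)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon.\tag{4}$$

The theorem is deduced in Sect. 6. Csiszár–Tusnády iterations never increase the divergence, so (4) remains valid if they are run from the output.

**Corollary 3.1** *Fix $K$ and $\varepsilon$. Let $\mathcal X$ be a nonnegative matrix or tensor, given by a list of its nonzero entries, with sum $p>0$. In time polynomial in $d$ and the length of the list, one can compute with probability at least $1-2^{-d}$ a sum $\mathcal Y$ of $K$ nonnegative rank-one tensors such that*

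$$D(\mathcal X\|\mathcal Y)\le(1+\varepsilon)\min_{\operatorname{rank}_+\mathcal Y'\le K}D(\mathcal X\|\mathcal Y')+\varepsilon p.$$

This follows by sampling from $\mathcal X/p$, because $D(\mathcal X\|s\mathcal O)=pD(\mathcal X/p\,\|\mathcal O)+D(p\|s)$.

Theorem 3.1 also covers the asymmetric model, which fits the conditional distributions given one index and averages their divergences under $\mathcal P$. Multiplying an asymmetric model by the marginal of that index gives a model in (1) of the same cost. Conversely, conditioning a model in (1) cannot increase its cost, by the chain rule.

Both error terms in (4) are needed. Without the additive term, an algorithm would recover every positive product distribution exactly from a fixed number of samples. This is impossible: the sample laws are mutually absolutely continuous, so the output laws share one countable set of atoms. The next theorem concerns the relative term.

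**Theorem 3.2** *Let $K=2$ and fix $0<\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains $\mathrm{OPT}+d^{1-\gamma}$ with probability $2/3$ for tensors of all orders, even when given the list of nonzero entries. Under the same assumption, (4) cannot be attained in time polynomial in both $d$ and $1/\varepsilon$.*

The reduction is given in Appendix 13.

## 4 Locating the marginals of a hidden class

Let $q$ be a known smooth profile, and let $g:\Omega\to[0,1]$ be computable in polynomial time. Suppose that an unknown function $c\ge0$ satisfies

$$\mathcal Pg\le e^c\,\mathcal R_q,\qquad\text{and put}\qquad\Lambda=1+\mathbb Ec.\tag{5}$$

In the application, $q$ is a component of the current model and $g$ is its posterior. An unknown function $h:\Omega\to[0,1]$ selects a part of this class. The mass and the profile of that part are

$$w=\mathbb E[gh],\qquad z=\mathbb E[gh\chi]/w.$$

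**Proposition 4.1** *For every $0<\varepsilon<1$ there is $A_0(\varepsilon)\ge1$ with the following property. Given $q$, $g$, a polynomially bounded $A\ge A_0$ and samples from $\mathcal P$, one can compute a list of smooth profiles in polynomial time. If (5) holds, then for each fixed $h$ with $wA\ge\Lambda$, the list contains with high probability a profile $\nu$ such that*

$$D(z\|\nu)\le\varepsilon A.$$

For $A$ close to $\Lambda/w$, the weighted error $wD(z\|\nu)$ is about $\varepsilon\Lambda$, however small $w$ is. Small parts cannot be ignored, since their profiles may be far from $q$.

The algorithm first sets aside a fraction $O_\varepsilon(w)$ of the sample, so that the rest has a small certified fourth moment. The rest then contributes little to $z-q$. The contribution of the points set aside is determined, up to a small error, by a bounded number of linear statistics, whose values are enumerated.

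Three families of tests are involved. Put $\bar\chi=\chi-q$. The first family is $\mathcal F_q(A)$.

For the second, let $\Theta(x)=\sum_{r\ge1}x^r/(4r)!$. Let $\mathcal L(A)$ be the set of linear functionals $L$ on polynomials of degree at most four in $f\in\mathbb R^d$ such that $L(1)=1$, $L(p^2)\ge0$ whenever $\deg p\le2$, and

$$L\Big(\big(\textstyle\sum_\sigma q_\sigma f_\sigma^2\big)^2\Big)\le A^2,\qquad\sum_\sigma q_\sigma\Theta\big(L(f_\sigma^4)\big)\le A.\tag{6}$$

This convex set contains evaluation at every $f\in\mathcal F_q(A)$. Its moments are polynomially bounded, by (6) and Cauchy–Schwarz, and linear functions can be maximized over it in polynomial time. Put $H_L(y)=L(\langle f,\bar\chi(y)\rangle^4)$.

For the third, let $\mathcal M(A,\theta)$ be the set of positive semidefinite matrices $\Sigma$ with diagonal entries at most $9$, such that $\operatorname{diag}(q)^{1/2}\Sigma\operatorname{diag}(q)^{1/2}$ has trace at most $100A$ and operator norm at most $\theta A$. Put $G_\Sigma=(\bar\chi^T\Sigma\bar\chi)^{1/2}$.

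**Lemma 4.1** *Assume (5) and $wA\ge\Lambda$. Let $1/A\le\delta\le1$ and $\lambda,\theta>0$. For $f\in\mathcal F_q(A)$, $L\in\mathcal L(A)$ and $\Sigma\in\mathcal M(A,\theta)$,*

$$\mathbb E\big[g(\langle f,\bar\chi\rangle-A)_+\big]\le wA,\tag{7}$$

$$\mathbb E\big[gH_L1_{\{c\le\delta A\}}\big]\le C_*\delta wA^4,\tag{8}$$

$$\mathbb E\big[g\big(G_\Sigma-C_\lambda(\sqrt A+\theta A)\big)_+\big]\le wA/\lambda.\tag{9}$$

*Here $C_*\ge1$ is absolute and $C_\lambda$ depends only on $\lambda$.*

The lemma is proved in Appendix 9 and the proposition in Appendix 10.

## 5 Optimization near a reference model

Proposition 4.1 gives the required accuracy when $\Lambda/w$ is large. In the remaining case the current divergence is bounded, and the unknown profile lies at a bounded distance from a known one. The next result treats this case.

**Proposition 5.1** *Fix $K$, $B\ge1$ and $0<\varepsilon<1$. Let $\mathcal N$ be a known smooth model with profiles $\nu_l$ and $D(\mathcal P\|\mathcal N)\le B$. Let $\mathcal O^\circ$ be an unknown model with the same weights and with profiles $\nu_le^{S_l^\circ}$, where*

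$$|S^\circ_{l\sigma}|\le B,\qquad\sum_\sigma\nu_{l\sigma}(S^\circ_{l\sigma})^2\le B\quad\text{for all }l.\tag{10}$$

*From samples of $\mathcal P$ one can compute, in polynomial time, a list of models that with high probability contains $\mathcal O$ with $D(\mathcal P\|\mathcal O)\le D(\mathcal P\|\mathcal O^\circ)+\varepsilon$.*

The region (10) has dimension of order $Kd$, so it cannot be searched by a grid. In Appendix 11 we show that the likelihood on it is nearly determined by a bounded number of statistics that are additive over the modes. Dynamic programming then finds a representative for every attainable value of these statistics.

## 6 The complete procedure

One round starts from a smooth model $\hat{\mathcal O}$ with profiles $q_k$ and posterior $g_k$. Each step uses fresh samples.

1. For each $k$, run Proposition 4.1 with $q_k$, $g_k$ and all integers $A$ from $A_0$ up to a polynomial bound. Add $q_k$ and $(q_k+\hat z_k)/2$ to the resulting list. Here $\hat z_k$ is the empirical version of $\mathbb E[g_k\chi]/\mathbb Eg_k$, the profile given by one Csiszár–Tusnády step.
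2. Choose in every possible way a profile $\nu_{kl}$ from the $k$th list for each pair $(k,l)$, and weights $w'_{kl}$ from a grid. Form the model $\mathcal O[\nu]$ with weights $w_l'=\sum_kw'_{kl}$ and profiles $\sum_kw'_{kl}\nu_{kl}/w'_l$.
3. Run Proposition 5.1 with each of these models as the reference.
4. Smooth all models from steps 2 and 3, and return the one with the largest empirical likelihood.

**Proposition 6.1** *Fix $K$ and $0<\varepsilon<1$. With suitable parameters, one round takes polynomial time and with high probability returns a model satisfying*

$$D(\mathcal P\|\mathcal O)\le\mathrm{OPT}+\varepsilon\big(D(\mathcal P\|\hat{\mathcal O})+2\big).$$

*The output is smooth, with a lower bound on its entries that does not depend on $\hat{\mathcal O}$.*

The parameters and the proof are given in Appendix 12.

To obtain Theorem 3.1, start from the uniform model and apply Proposition 6.1 repeatedly with $\varepsilon_1=\varepsilon/8$. All rounds obey the same time bound. After $t$ rounds the divergence is, with high probability, at most

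$$\frac{\mathrm{OPT}+2\varepsilon_1}{1-\varepsilon_1}+\varepsilon_1^td.$$

For $t=1+\lceil\log_2d\rceil$, this gives (4).

## 7 Conclusions

For a fixed number of components and fixed $\varepsilon$, the KL-NTF problem can be solved to accuracy $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ in randomized polynomial time, for all orders and all data. The lifted formulation reduces the problem to the marginals of the hidden classes, and the current factorization supplies enough concentration to search for them. It remains open how small the exponent $c(K,\varepsilon)$ can be, and whether a practical initialization of the multiplicative updates has a comparable guarantee.

## Appendix

## 8 Proof of Lemma 2.2

Part 1 follows from $\log(1+x)\le x$ and $\log(1+x/t)\le t^{-1}\log(1+x)$. It implies $\Phi_u(rv)\le r^2\Phi_u(v)$ for $r\ge1$. Together with the convexity of $\Phi_u$, this gives part 2.

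For part 3, put $\psi(x)=(1+x)\log(1+x)-x$ and $\beta(x)=|x|\log(1+|x|)$. For $x\ge0$, the bounds $2x/(2+x)\le\log(1+x)\le x$ give $\beta/2\le\psi\le\beta$. For $-1\le x\le0$, we have $x^2/2\le\psi\le x^2$ and $x^2\log2\le\beta\le x^2$. Apply these bounds with $x=z_\sigma/u_\sigma-1$.

For part 4, take $f=\operatorname{sign}(v)\log(1+|v|/u)$. Then

$$\sum_\sigma u_\sigma|f_\sigma|(e^{|f_\sigma|}-1)=\langle f,v\rangle=\Phi_u(v).$$

Let $t<1$. If $\Phi_u(v)>A$, then $Af/\Phi_u(v)$ belongs to $\mathcal F_u(A)$ by convexity, and its inner product with $v$ is $A>tA$. Hence $f\in\mathcal F_u(A)$ and $\Phi_u(v)\le tA$. For $t\ge1$, apply this to $v/(2t)$ and rescale. ∎

## 9 Proof of Lemma 4.1

We use the following form of Theorem 1.1(a) of Klein and Rio (2005).

**(KR)** Let $Y_1,\dots,Y_n$ be independent. Let $Z=\sup_s\sum_js_j(Y_j)$ over a countable family in which every $s_j(Y_j)$ is centered and lies in $[-1,1]$. If every sum has variance at most $V$, then $\log Ee^{tZ}\le C(t)(EZ+V)$ for each $t>0$, where $C(t)$ depends only on $t$.

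Our suprema are over compact sets of linear functions, so countable dense subsets suffice. Also, (5) and $x_+^r\le r!e^x$ give, for every function $T$,

$$\mathbb E[g(T-c)_+^r]\le r!\,\mathbb E_qe^T.\tag{11}$$

In particular, $\mathbb E_qe^T\le1$ implies $\mathbb E[gT_+]\le\Lambda\le wA$.

*Proof of (7).* We have $\log\mathbb E_qe^{\langle f,\bar\chi\rangle}\le\sum q_\sigma(e^{f_\sigma}-1-f_\sigma)\le A$. Take $T=\langle f,\bar\chi\rangle-A$.

*Proof of (9).* The function $G_\Sigma$ is the supremum of $\langle\phi,\bar\chi\rangle$ over $\phi=\Sigma^{1/2}x$ with $\|x\|\le1$. These vectors satisfy $|\phi_\sigma|\le3$ and $\sum q_\sigma\phi_\sigma^2\le\theta A$. The covariance of $\chi$ under $\mathcal R_q$ is at most $\operatorname{diag}(q)$, so $\mathbb E_qG_\Sigma\le10\sqrt A$. Applying (KR) to $G_\Sigma/6$ gives

$$\log\mathbb E_qe^{\lambda G_\Sigma}\le\lambda C_\lambda(\sqrt A+\theta A).$$

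Take $T=\lambda\big(G_\Sigma-C_\lambda(\sqrt A+\theta A)\big)$.

*Proof of (8).* Here $C$ denotes absolute constants. Put $\|x\|_L=L(\langle f,x\rangle^4)^{1/4}$. For linear forms $a,b$, Cauchy–Schwarz gives

$$L(a^2b^2)\le L(a^4)^{1/2}L(b^4)^{1/2},\qquad|L(a^3b)|\le L(a^4)^{3/4}L(b^4)^{1/4}.$$

Expanding $(a+b)^4$ shows that $\|\cdot\|_L$ is a seminorm (see also Barak et al. 2014). Thus $\|x\|_L=\max_{\phi\in\mathcal K}\langle\phi,x\rangle$, where $\mathcal K$ is the set of linear functionals that it dominates. Put $b_\sigma=L(f_\sigma^4)^{1/4}$. Every $\phi\in\mathcal K$ satisfies $|\phi_\sigma|\le b_\sigma$.

If quadratic forms satisfy $0\le U_1\le U_2$, then $U_2^2-U_1^2=(U_2-U_1)(U_2+U_1)$ is a sum of squares. Hence $L(U_1^2)\le L(U_2^2)$. For $\phi\in\mathcal K$ and $s=\sum q_\sigma\phi_\sigma^2$, apply this to $\langle f,q\phi\rangle^2\le s\sum q_\sigma f_\sigma^2$. We obtain $s^4\le\|q\phi\|_L^4\le s^2A^2$, so

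$$\sum_\sigma q_\sigma\phi_\sigma^2\le A.\tag{12}$$

Let $G=\|\bar\chi\|_L=H_L^{1/4}$. Let $\bar\chi_j$ be the part of $\bar\chi$ in block $j$, and let $v_j(f)=\mathbb E_q\langle f,\bar\chi_j\rangle^2$. By independence,

$$\mathbb E_qG^4=\sum_j\mathbb E_q\|\bar\chi_j\|_L^4+3L\Big(\sum_{j\ne j'}v_jv_{j'}\Big)\le16\sum_\sigma q_\sigma b_\sigma^4+3A^2\le384A+3A^2.$$

We used the triangle inequality, the bound $\sum_jv_j\le\sum q_\sigma f_\sigma^2$, and (6). Therefore $\mathbb E_qG\le5\sqrt A$.

Fix $0<t\le1/4$. Call $\sigma$ *large* if $b_\sigma>1/t$, and put $Z=\sum_{\rm large}b_\sigma\chi_\sigma$. Since $\Theta(b^4)=(\cosh b+\cos b)/2-1$, we have $e^b\le C\Theta(b^4)$ for $b\ge4$. Thus both $\mathbb E_qZ$ and $\log\mathbb E_qe^{2tZ}$ are at most

$$\sum_{\rm large}q_\sigma e^{b_\sigma/2}\le CAe^{-1/(2t)}\le Ct^2A.$$

Let $G_1$ be the seminorm of $\bar\chi$ with its large coordinates set to zero. Then $|G-G_1|\le Z+\mathbb E_qZ$, and so $\mathbb E_qG_1\le5\sqrt A+Ct^2A$. By (12), (KR) applies to $tG_1/2$ with variance bound $t^2A/4$. At parameter $4$ it gives

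$$\log\mathbb E_qe^{2tG_1}\le C(t\sqrt A+t^2A)\le C(1+t^2A).$$

Cauchy–Schwarz now yields $\log\mathbb E_qe^{tG}\le C_0(1+t^2A)$ for all $0<t\le1/4$, with $C_0$ absolute. Markov's inequality with $t=\min\{1/4,x/(2C_0A)\}$ gives

$$\mathcal R_q(G>x)\le\exp\big(C_0-\min\{x/8,\ x^2/(4C_0A)\}\big).$$

Hence $T=\kappa\min\{G,G^2/A\}$ satisfies $\mathbb E_qe^T\le C$ for a small absolute $\kappa>0$.

Finally, $G^4\le C(T^4+A^2T^2)$ and $T\le c+(T-c)_+$. On $\{c\le\delta A\}$ we have $c^r\le(\delta A)^{r-1}c$. By (11), the left side of (8) is at most

$$C(\delta^3A^3\Lambda+\delta A^3\Lambda+A^2)\le3C\delta A^3\Lambda\le3C\delta wA^4.\qquad∎$$

## 10 Proof of Proposition 4.1

Choose, in this order,

$$\eta=\frac\varepsilon{560},\quad\delta=\frac{\eta^8}{5C_*},\quad\eta'=\frac\eta{2(5/\delta+4)^2},\quad\zeta=\eta\eta',\quad\lambda=\frac{12}\zeta.$$

Then choose $\theta>0$ and $A_0\ge\max\{1/\delta,1/\zeta\}$ so that

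$$(5/\delta)\,C_\lambda(A_0^{-1/2}+\theta)\le2\zeta/3.\tag{13}$$

*The sample.* Draw $N$ points $y_i$ and keep each with probability $g(y_i)$. Let $J$ index the points kept. For the analysis only, mark each of them with probability $h(y_i)$. Let $J_h$ index the marked points, let $m=|J_h|$, and let $\hat z$ be their average of $\chi$. The algorithm tries every value of $m$, and we follow the correct one.

Since $w\ge1/A$, polynomially many samples ensure with high probability that $m\ge wN/2$ and $\Phi_q(z-\hat z)\le1$. Let $J_0=\{i\in J:c(y_i)>\delta A\}$. Markov's inequality gives $\mathcal P(c>\delta A)\le w/\delta$. By Lemma 4.1 and (U), we may also assume that $|J_0|\le4m/\delta$ and that, for all tests in the three families,

$$\sum_{J}(\langle f,\bar\chi(y_i)\rangle-A)_+\le4mA,\qquad\sum_{J\setminus J_0}H_L(y_i)\le4C_*\delta mA^4,\tag{14}$$

$$\sum_J\big(G_\Sigma(y_i)-C_\lambda(\sqrt A+\theta A)\big)_+\le4mA/\lambda.\tag{15}$$

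For $a\in[0,1]^J$, write $|a|=m^{-1}\sum a_i$ and $v(a)=m^{-1}\sum a_i\bar\chi(y_i)$. The first inequality in (14) gives $\langle f,v(a)\rangle\le(|a|+4)A$. By Lemma 2.2,

$$\Phi_q(v(a))\le2(|a|+4)^2A\quad\text{for every }a.\tag{16}$$

*Step 1: setting points aside.* Find $a\in[0,1]^J$ such that

$$|a|\le5/\delta,\qquad\sum_J(1-a_i)H_L(y_i)\le\eta^8mA^4\quad\text{for all }L\in\mathcal L(A).$$

The indicator of $J_0$ is feasible with slack. This is a convex problem, and linear maximization over $\mathcal L(A)$ is a separation oracle for it.

Put $v'=v((1-a)1_{J_h})$ and $v''=v(a1_{J_h})$, so that $\hat z=q+v'+v''$. Hölder's inequality gives $\langle f,v'\rangle\le\eta^2A$ for $f\in\mathcal F_q(A)$. Lemma 2.2 and (16) imply

$$\Phi_q(v')\le\eta^2A,\qquad\Phi_q(v'')\le50A.\tag{17}$$

Define the known vector

$$u=q+\frac1m\sum_Ja_i\chi(y_i)=(1+|a|)q+v(a),$$

and the inner product $\langle x,x'\rangle_u=\sum u_\sigma x_\sigma x'_\sigma$. Since $-q\le v''\le u$, the unknown vector $r=v''/u$ lies in $[-1,1]^d$. Moreover,

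$$\|r\|_u^2\le\Phi_u(v'')/\log2\le100A.$$

In Steps 2 and 3, norms and orthogonality refer to this inner product.

*Step 2: finding the linear statistics.* The function $F(\Sigma)=m^{-1}\sum_Ja_iG_\Sigma(y_i)$ is concave. By (13) and (15),

$$F(\Sigma)\le\zeta A\quad\text{on }\mathcal M(A,\theta).\tag{18}$$

Write $\tilde\Sigma=\Sigma\operatorname{diag}(u)$, which is self-adjoint. For a subspace $U$, let $\mathcal C(U)$ consist of the positive semidefinite $\Sigma$ with diagonal entries at most $9$, with $\operatorname{tr}\tilde\Sigma\le100A$, and with range orthogonal to $U$.

Start with $U=\{0\}$. Maximize $F$ over $\mathcal C(U)$ to within $\zeta A$, and stop if the value found is at most $\zeta A$. Otherwise add to $U$ the eigenspaces of $\tilde\Sigma$ with eigenvalue greater than $\theta A/2$, and repeat. A round increases the dimension by at most $200/\theta$.

Suppose that $t=\lceil200/\theta\rceil$ rounds pass without stopping. The spaces added in different rounds are orthogonal. Therefore the average $\Sigma$ of the $t$ matrices satisfies

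$$\|\tilde\Sigma\|\le\theta A/2+100A/t\le\theta A.$$

Since $q\le u$, this average belongs to $\mathcal M(A,\theta)$. By concavity $F(\Sigma)>\zeta A$, which contradicts (18).

The loop thus stops with $\dim U$ bounded in terms of $\varepsilon$, and with $F\le2\zeta A$ on $\mathcal C(U)$. Consequently, whenever $f\perp U$, $|f_\sigma|\le3$ and $\|f\|_u^2\le100A$,

$$\langle f,r\rangle_u=\langle f,v''\rangle\le F(ff^T)\le2\zeta A.\tag{19}$$

*Step 3: enumeration.* Let $\Pi$ be the orthogonal projection onto $U$. Cover the ball of radius $10\sqrt A$ in $U$ by polynomially many closed cubes of diameter

$$\rho=\min\{\min_\sigma\sqrt{q_\sigma},\ 1/(10\sqrt A)\}.$$

For each cube, compute the point $\tilde r\in[-1,1]^d$ of least norm whose projection lies in that cube.

Consider a cube containing $\Pi r$, and put $f=r-\tilde r$. Minimality gives $\langle f,\tilde r\rangle_u\ge0$. Hence $\|f\|_u^2\le\langle f,r\rangle_u$ and $\|f\|_u\le\|r\|_u$. Also $\|\Pi f\|_u\le\rho$, so the entries of $\Pi f$ have modulus at most one. Applying (19) to $f-\Pi f$ gives

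$$\|f\|_u^2\le2\zeta A+1\le3\zeta A.$$

Put $z^\circ=q+v''\ge0$ and $\tilde z=(q+u\tilde r)_+$. Then

$$\sum_\sigma(z^\circ_\sigma-\tilde z_\sigma)^2/u_\sigma\le3\zeta A.\tag{20}$$

*Step 4: the output.* Let $b$ be the entrywise absolute value of $v(a)$, and put

$$\mu=(1-\eta)\tilde z+\eta q+\eta'b.$$

Then $\mu\ge\eta q$ and $\mu\ge\eta'u$. Furthermore,

$$z-\mu=(z-\hat z)+v'+\eta v''+(1-\eta)(z^\circ-\tilde z)-\eta'b.$$

By Lemma 2.2, (16), (17) and (20), the values of $\Phi_\mu$ at the five terms are at most

$$1/\eta\le\eta A,\qquad\eta A,\qquad50\eta A,\qquad3\zeta A/\eta'=3\eta A,\qquad\eta A.$$

Hence $D(z\|\mu)\le2\cdot5\cdot56\,\eta A=\varepsilon A$.

Normalize each block of $\mu$ to obtain $\nu$. This does not increase the divergence from the profile $z$. The block sums of $\mu$ are bounded and $\mu\ge\eta q$, so $\nu$ is smooth. ∎

## 11 Proof of Proposition 5.1

Constants in this proof depend only on $K$, $B$ and $\varepsilon$. We prove the bound with $14\varepsilon$, which suffices after rescaling. Let $g_l$ be the posterior of $\mathcal N$. For $X\in\mathbb R^d$, write $X(y)=\langle X,\chi(y)\rangle$.

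Let $\mathcal S$ be the set of arrays $S=(S_1,\dots,S_K)$ such that, for all $l$ and $j$,

$$|S_{l\sigma}|\le B,\qquad\sum_\sigma\nu_{l\sigma}S_{l\sigma}^2\le B+1,\qquad\Big|\sum_s\nu_{ljs}e^{S_{ljs}}-1\Big|\le\frac\varepsilon n.\tag{21}$$

Put $\Psi_S=\log\sum_lg_le^{S_l(y)}$. Normalizing the blocks of $\nu_le^{S_l}$ gives a model $\mathcal O_S\ge e^{-\varepsilon}\mathcal Ne^{\Psi_S}$, while $\mathcal O^\circ=\mathcal Ne^{\Psi_{S^\circ}}$. It is therefore enough to list some $S\in\mathcal S$ with

$$|\mathbb E\Psi_S-\mathbb E\Psi_{S^\circ}|\le13\varepsilon.\tag{22}$$

Call $X$ *controlled under $\nu$* if $\max|X_\sigma|$, $\sum\nu_\sigma X_\sigma^2$ and $|\langle X,\nu\rangle|$ are bounded by constants. Then $\mathbb E_\nu e^{\lambda X(y)}$ is bounded by a constant for each fixed real $\lambda$, because its logarithm is at most $\sum\nu_\sigma(e^{\lambda X_\sigma}-1)$. By (21) and Taylor's formula, $S_l$ is controlled under $\nu_l$.

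*Step 1: a bounded trigonometric approximation.* For $|\lambda|\ge1$, Jensen's inequality gives $e^{\lambda\Psi_S}\le\sum_lg_le^{\lambda S_l}$. Thus $\Psi_S$ has bounded exponential moments under $\mathcal N$. Take $\lambda=(B+1)/\varepsilon$, and choose a constant $L_1$ with $\mathbb E_{\mathcal N}e^{\lambda(|\Psi_S|-L_1)_+}\le e$ for all $S\in\mathcal S$. The entropy inequality $\mathbb EZ\le D(\mathcal P\|\mathcal N)+\log\mathbb E_{\mathcal N}e^Z$ yields

$$\mathbb E(|\Psi_S|-L_1)_+\le\varepsilon.\tag{23}$$

The lifted tensors $\mathcal V(y,k)=\mathcal P(y)g_k(y)$ and $\mathcal Q(y,k)=\mathcal N(y)g_k(y)$ satisfy $D(\mathcal V\|\mathcal Q)\le B$. Hence $\mathcal V(E)\log(1/\mathcal Q(E))\le B+1$ for every event $E$. Fix a constant $\beta>0$ such that $\mathcal Q(E)\le\beta$ implies $\mathcal V(E)\le\varepsilon/(2L_1+1)$.

Say that $l$ is *near* $k$ if $\sum_\sigma(\sqrt{\nu_{k\sigma}}-\sqrt{\nu_{l\sigma}})^2\le\rho$, and *far* otherwise. For a far pair,

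$$\mathbb E_{\mathcal N}[g_kg_l]\le\sum_y\sqrt{\mathcal R_{\nu_k}(y)\mathcal R_{\nu_l}(y)}\le e^{-\rho/2}.$$

Cauchy–Schwarz gives $\mathbb E_{\mathcal N}[g_kg_le^{S_l}]\le Ce^{-\rho/4}$. Choose the constant $\rho$ so that, outside a set of pairs $(y,k)$ of $\mathcal Q$-probability at most $\beta/2$,

$$\sum_{l\text{ far from }k}g_le^{S_l(y)}\le\varepsilon e^{-L_1}.\tag{24}$$

If $l$ is near $k$, then $S_l$ is also controlled under $\nu_k$. This follows from $\nu_k\le2\nu_l+2(\sqrt{\nu_k}-\sqrt{\nu_l})^2$ and from Cauchy–Schwarz applied to $\langle S_l,\nu_k-\nu_l\rangle$. Choose a constant $L_2$ so that, outside another set of $\mathcal Q$-probability at most $\beta/2$, we have $|S_l(y)|\le L_2$ for all $l$ near $k$.

For fixed $(y,k)$, consider the function $s\mapsto\log\sum_{l\text{ near }k}g_l(y)e^{s_l}$, truncated to $[-L_1,L_1]$. It is 1-Lipschitz in the maximum norm. Extend it periodically from the cube $|s_l|\le L_2$ by reflection. A Fejér mean of constant order, with numerically computed coefficients, approximates the extension uniformly within $\varepsilon$. Write this mean as $\sum_{\xi\in\Xi_k}b_{k\xi}(y)e^{i\langle\xi,s\rangle}$. The set $\Xi_k$ is bounded, has constant size and does not depend on $y$. The sum and its coefficients have modulus at most $L_1+1$. Define

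$$X^S_{k\xi}=\sum_{l\text{ near }k}\xi_lS_l,\qquad\tilde\Psi_S(y)=\sum_kg_k(y)\sum_{\xi\in\Xi_k}b_{k\xi}(y)e^{iX^S_{k\xi}(y)}.$$

Each $X^S_{k\xi}$ is controlled under $\nu_k$, and $|\tilde\Psi_S|\le L_1+1$. The truncated logarithm is $e^{L_1}$-Lipschitz. Thus (23), (24), the Fejér error and the exceptional sets contribute at most $\varepsilon$ each, and

$$|\mathbb E\Psi_S-\mathbb E\tilde\Psi_S|\le4\varepsilon\quad\text{for all }S\in\mathcal S.\tag{25}$$

*Step 2: reweighting the sample.* Let $\mathcal H_t$ be the span of the functions on $\Omega$ that depend on at most $t$ modes. The even constant $t$ is chosen below. Fix $M$, independently of $t$, with $(B+1)/\log M\le\varepsilon/(4(L_1+1))$.

Draw a sample, with empirical mean $\hat{\mathbb E}$. By semidefinite programming, find weights $\alpha_i\in[0,1]$ such that

$$\hat{\mathbb E}(1-\alpha)\le\frac\varepsilon{L_1+1},\qquad\hat{\mathbb E}[\alpha g_k|F|^2]\le3M\,\mathbb E_{\nu_k}|F|^2\quad(F\in\mathcal H_t,\ 1\le k\le K).\tag{26}$$

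With high probability, $\alpha=1_{\{\mathcal P\le M\mathcal N\}}$ is feasible with slack. Indeed, (2) bounds $\mathbb E(1-\alpha)$ by $(B+1)/\log M$, and $\mathcal P\alpha g_k\le M\mathcal R_{\nu_k}$. By smoothness, $\mathcal H_t$ has an orthonormal basis of polynomially many, polynomially bounded functions, so (U) applies.

By (U), (25) and (26), we may assume that $|\mathbb E\Psi_S-\hat{\mathbb E}[\alpha\tilde\Psi_S]|\le6\varepsilon$ for all $S\in\mathcal S$. Put $\varepsilon'=\varepsilon/\sum_k|\Xi_k|$. Then (22) follows if, for every $(k,\xi)$,

$$\big|\hat{\mathbb E}\big[\alpha g_kb_{k\xi}\big(e^{iX^S_{k\xi}}-e^{iX^{S^\circ}_{k\xi}}\big)\big]\big|\le\varepsilon'.\tag{27}$$

*Step 3: a bounded number of additive statistics.* Fix $(k,\xi)$ and drop these indices. Replace $e^{iX}$ by its Taylor polynomial of degree $t-1$. By (26), applied to $X^{t/2}$, the error in $\hat{\mathbb E}[\alpha gbe^{iX}]$ is at most

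$$3M(L_1+1)\,\mathbb E_\nu X^t/t!\le3M(L_1+1)2^{-t}\,\mathbb E_\nu e^{2|X|}.$$

Choose $t$ so that this is at most $\varepsilon'/4$ for all $(k,\xi)$ and $S$.

By (26) and Cauchy–Schwarz, the functional $F\mapsto\hat{\mathbb E}[\alpha gbF]$ on $\mathcal H_t$ has bounded norm. We can therefore compute a complex-valued $p\in\mathcal H_t$, of bounded norm in $L^2(\mathcal R_\nu)$, such that this functional equals $\mathbb E_\nu[pF]$. Consider the entire function

$$\Gamma_S(\omega)=\mathbb E_\nu[pe^{\omega X}].$$

Its Taylor coefficients of order $r<t$ are $\hat{\mathbb E}[\alpha gbX^r]/r!$. Fix a constant $\omega_0>0$ with $\omega_0|X_\sigma|\le1/4$ whenever all $|S_{l\sigma}|\le B$. The functions $\Gamma_S$ are uniformly bounded on $|\omega|\le2\omega_0$, and hence uniformly Lipschitz on $|\omega|=\omega_0$. By Cauchy's formula, there are a constant $\kappa>0$ and a set of constantly many points on this circle such that (27) holds whenever $|\Gamma_S-\Gamma_{S^\circ}|\le\kappa$ at these points.

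Fix one such point $\omega$. Put

$$m_j=\sum_s\nu_{js}e^{\omega X_{js}},\qquad x_j(s)=e^{\omega X_{js}}/m_j-1.$$

Then $|m_j-1|<1/2$, and $\prod_jm_j=\mathbb E_\nu e^{\omega X}$ is bounded. The vector $x=(x_j)$ belongs to the direct sum of the spaces of centered functions in $L^2(\nu_j)$, where $\nu_j$ is block $j$ of $\nu$. It satisfies $\|x\|^2\le C\sum\nu_\sigma X_\sigma^2\le C$. Expanding $\prod_j(1+x_j)$ gives

$$\Gamma_S(\omega)=\Big(\prod_jm_j\Big)\sum_{r\le t}T_r(x,\dots,x),\qquad T_r(x^1,\dots,x^r)=\sum_{j_1<\dots<j_r}\mathbb E_\nu\Big[p\prod_{a=1}^rx^a_{j_a}(y_{j_a})\Big].$$

Products over more than $t$ modes are orthogonal to $p$. By Bessel's inequality, $T_r$ has Hilbert–Schmidt norm at most $\|p\|$.

Unfold each $T_r$ along each of its arguments. Collect the unit linear functionals $\phi$ on that argument which belong to singular values greater than $\theta$. There are at most $t^2\|p\|^2/\theta^2$ of them. Changing one argument at a time, we get

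$$|T_r(x,\dots,x)-T_r(x^\circ,\dots,x^\circ)|\le C\big(\theta+\max_\phi|\phi(x-x^\circ)|\big),$$

where $x^\circ$ corresponds to $S^\circ$ and $C$ does not depend on $\theta$. Fix a sufficiently small constant $\theta$.

Let $Y(S)$ list the numbers $\sum_j\log m_j$ and $\phi(x)=\sum_j\phi_j(x_j)$ for all $k,\xi,\omega,\phi$, together with the $K$ sums $\sum_\sigma\nu_{l\sigma}S_{l\sigma}^2$. This vector has constant dimension. We have shown that there is a constant $0<\kappa'<1$ such that (22) holds whenever $S\in\mathcal S$ and $\|Y(S)-Y(S^\circ)\|_\infty\le\kappa'$.

*Step 4: dynamic programming.* We have $Y=\sum_jY_j$, where $Y_j$ is bounded and depends only on block $j$ of $S$. Let $W_j$ list the numbers

$$m_j,\qquad\phi_j(e^{\omega X_j}-m_j),\qquad\sum_s\nu_{ljs}S_{ljs}^2,\qquad\sum_s\nu_{ljs}e^{S_{ljs}}.$$

Then $Y_j$ is a Lipschitz function of $W_j$. Moreover, $W_j$ has constant dimension and is a sum over $s$ of bounded Lipschitz functions of $(S_{ljs})_l\in[-B,B]^K$. All these bounds are constants.

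Restrict the entries of $S$ to a grid of mesh $\tau$. Within block $j$, assign the symbols one at a time. After each symbol, retain only one partial assignment for every cube of side $\tau$ that contains a partial sum of $W_j$. At most $(Cd/\tau)^C$ assignments are retained. By induction, one complete block has $W_j$ within $CI_j\tau$ of its value at $S^\circ$. Discard the blocks that violate the last condition in (21).

Now assign the blocks one at a time, pruning in the same way according to the partial sums of $Y$. If $\tau$ is a sufficiently small constant multiple of $d^{-2}$, the blocks just found survive the discarding. The final list then contains $S$ with $\|Y(S)-Y(S^\circ)\|_\infty\le Cd\tau\le\kappa'$. This $S$ also satisfies the second condition in (21), so it belongs to $\mathcal S$ and satisfies (22). ∎

## 12 Proof of Proposition 6.1

Let $\gamma$ be an inverse polynomial lower bound on the entries of the $q_k$. Put $c=\log_+(\mathcal P/\hat{\mathcal O})$. Then (5) holds for each pair $(q_k,g_k)$, and (2) gives

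$$\mathrm{OPT}\le\Lambda\le D(\mathcal P\|\hat{\mathcal O})+2.$$

Let $h_l$ be the posterior of an optimal model. The *cell* $(k,l)$ has mass and profile

$$w_{kl}=\mathbb E[g_kh_l],\qquad z_{kl}=\mathbb E[g_kh_l\chi]/w_{kl},$$

with $z_{kl}=q_k$ if the mass is zero. Round each $w_{kl}$ up to a positive multiple of $\varepsilon/(nK^2)$, and normalize. This gives one of polynomially many arrays $w'$, which form the grid in step 2. It satisfies $D((w_{kl})\|(w'_{kl}))\le\varepsilon/n$.

Let $x_{kl}$ be any profiles. For a fixed mode $j$, apply the log-sum inequality to the summation over $k$ of the arrays $w_{kl}z_{kl,js}$ and $w'_{kl}x_{kl,js}$. Add the results over $j$ and use (3). We obtain

$$D(\mathcal P\|\mathcal O[x])\le\mathrm{OPT}+\varepsilon+\sum_{k,l}w_{kl}D(z_{kl}\|x_{kl}).\tag{28}$$

*Light cells.* Call a cell *light* if $A_0w_{kl}\le\Lambda$. If $w_{kl}\,n\log(1/\gamma)\le\varepsilon\Lambda$, take $\nu_{kl}=q_k$. Otherwise $A=\lceil\Lambda/w_{kl}\rceil$ lies between $A_0$ and $\lceil n\log(1/\gamma)/\varepsilon\rceil$, and we take $\nu_{kl}$ from Proposition 4.1. In both cases

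$$w_{kl}D(z_{kl}\|\nu_{kl})\le2\varepsilon\Lambda.$$

For light cells put $z^\circ_{kl}=\nu_{kl}$.

*Heavy cells.* Any other cell has $w_{kl}>\Lambda/A_0\ge1/A_0$, and its existence implies $\Lambda<A_0$. The distribution $\mathcal W=\mathcal Pg_kh_l/w_{kl}$ has profile $z_{kl}$. By (5),

$$D(z_{kl}\|q_k)\le D(\mathcal W\|\mathcal R_{q_k})\le\Lambda/w_{kl}+\log(1/w_{kl})\le2A_0.$$

The same bound holds for $\bar z_k=\mathbb E[g_k\chi]/\mathbb Eg_k$. With high probability, $\hat z_k$ is within $\gamma/d$ of $\bar z_k$ in every entry. Take $\nu_{kl}=(q_k+\hat z_k)/2$. Then $z_{kl}\le A_0\bar z_k\le2A_0\nu_{kl}$. Apply Lemma 2.2 to

$$z_{kl}-\nu_{kl}=(z_{kl}-q_k)-\tfrac12(\bar z_k-q_k)-\tfrac12(\hat z_k-\bar z_k),$$

using $\nu_{kl}\ge q_k/2$. This gives $D(z_{kl}\|\nu_{kl})\le12(8A_0+1)\le108A_0$.

Put $\eta=\varepsilon/(108A_0)$ and $z^\circ_{kl}=(1-\eta)z_{kl}+\eta\nu_{kl}$. By convexity, $D(z_{kl}\|z^\circ_{kl})\le\varepsilon$.

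*The target model.* Every cell, light or heavy, now satisfies

$$\eta\le z^\circ_{kl}/\nu_{kl}\le2A_0,\qquad D(z^\circ_{kl}\|\nu_{kl})\le108A_0.\tag{29}$$

By (28), the model $\mathcal O^\circ=\mathcal O[z^\circ]$ has divergence at most $\mathrm{OPT}+\varepsilon+2K^2\varepsilon\Lambda$. If all cells are light, it is produced in step 2.

Otherwise consider the smooth model $\mathcal N=\mathcal O[\nu]$, which is produced in step 2. By (28) and $\mathrm{OPT}\le\Lambda<A_0$, its divergence is bounded in terms of $K$ and $\varepsilon$. Both bounds in (29) pass to the profiles of $\mathcal O^\circ$ and $\mathcal N$, the second by joint convexity. On a bounded interval, $s^2$ is at most a constant multiple of $se^s-e^s+1$. Hence (10) holds for a constant $B$ that depends only on $K$ and $\varepsilon$, and which we take to bound $D(\mathcal P\|\mathcal N)$ as well. Step 3, run with this $B$, produces a model of divergence at most $D(\mathcal P\|\mathcal O^\circ)+\varepsilon$.

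*Selection.* In step 4, mix the weights and every block of every profile with the uniform distribution, in proportion $\tau=\varepsilon/(2n+2)$. The new tensor is at least $(1-\tau)^{n+1}\ge e^{-\varepsilon}$ times the old one, and all parameters are at least $\tau/\max\{d,K\}$. The log-likelihoods are now polynomially bounded, so all of them can be estimated within $\varepsilon$. The selected model has divergence at most

$$\mathrm{OPT}+5\varepsilon+2K^2\varepsilon\Lambda\le\mathrm{OPT}+(2K^2+5)\varepsilon\Lambda.$$

Replacing $\varepsilon$ by $\varepsilon/(2K^2+5)$ completes the proof. ∎

## 13 Proof of Theorem 3.2

We reduce from minimum bisection, which is NP-hard (Garey et al. 1976). Take a simple graph with an even number $N\ge4$ of vertices. Encode a vertex $v$ by $N^4$ modes that all have the value $v$, and by one binary mode for each edge, which indicates whether $v$ is an endpoint. Repeat this whole collection of modes $T$ times. Let $\mathcal P$ be uniform on the $N$ encodings.

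For a labeling $X$ of the vertices by two classes, let $\operatorname{cost}(X)=\sum_jH(Y_j\mid X)$, where the sum runs over one copy of the collection. Given a model, label each vertex by the component that gives it the larger probability. Then $-\mathbb E\log\mathcal O\ge T\operatorname{cost}(X)$. Conversely, the class marginals of a labeling, with equal weights, define a model with $-\mathbb E\log\mathcal O\le T\operatorname{cost}(X)+\log2$. A model within $\Delta$ of $\mathrm{OPT}$ therefore gives a labeling within $(\Delta+\log2)/T$ of the least cost.

The vertex modes contribute $N^4(\log N-H(X))$. For an unbalanced labeling, $H(X)\le\log2-2/N^2$, while the edge modes contribute at most $N^2/2$ in total. Thus every unbalanced labeling costs at least one more than every balanced labeling.

Let $H_2$ be the binary entropy. For a balanced labeling, a cut edge contributes $H_2(2/N)$ and an uncut edge contributes $\frac12H_2(4/N)$. Since $H_2''\le-4$, the first exceeds the second by at least $8/N^2$. Hence a labeling whose excess cost is less than $8/N^2$ is a minimum bisection.

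We have $d\le2TN^5$. For $\Delta=d^{1-\gamma}$, a value of $T$ polynomial in $N$ makes $(\Delta+\log2)/T<8/N^2$. This proves the first assertion. For the second, $\mathrm{OPT}\le d$ shows that (4) with $\varepsilon=1/(d+1)$ gives additive error at most one. ∎
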